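# Causal inference beyond finite catalogues: counting the observational equivalence classes of functional causal structures with two binary observed variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of observational equivalence classes of functional causal structures with two binary observed variables grows with the number $n$ of binary latent variables. Lee and Spekkens gave an inductive scheme for generating these classes, and a finite catalogue that they suggested might be complete. We show that the number of classes is $3^{(1+o(1))2^n}$. In particular, their scheme never terminates and no finite catalogue is complete. We also show that the degree required of a feasibility test with rational coefficients is $n^{\Theta(n)}$ in the worst case. The lower bound on the number of classes extends to all discrete observed variables with at least three joint outcomes.

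## 1 Introduction

Uncontrolled statistical data bear on a causal hypothesis through the set of distributions that the hypothesis allows. Hypotheses that allow the same distributions stand or fall together. A basic task in causal inference is therefore to sort hypotheses into classes according to these sets, and to find a test for each class.

We consider this task for *functional causal structures*. Such a structure fixes the function by which each observed variable depends on its parents, and leaves free the distributions of the mutually independent latent variables. Two structures are *observationally equivalent* if they generate the same set of observed distributions. A *feasibility test* is a description of this set by polynomial equalities and inequalities.

Lee and Spekkens [1] studied the case of two binary observed variables. They showed that every structure with finite latent variables is equivalent to one whose latent variables are bits, and that the structures with $n+1$ latent bits arise by composing pairs of structures with $n$. From this scheme they obtained a catalogue of classes, presented as covering all structures with at most four latent bits, with tests of degree at most four. Having found nothing new among many structures with five bits, they asked whether the catalogue covers every $n$. To our knowledge, this has remained the most complete classification available (see Sec. 6.2).

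In the present work we determine the size of the full classification, to leading order in the exponent. If $N(n)$ is the number of classes generated with $n$ latent bits, then

$$N(n)=3^{(1+o(1))2^n}.$$

There are $4^{2^n}$ structures in all, so specifying a class takes asymptotically a fraction $\log_4 3\approx 0.79$ of the information needed to specify the functions themselves.

For the lower bound, we use a vanishing fraction of the truth table to force the latent distributions that generate certain boundary points. For these latent distributions, every change in the rest of the table moves the boundary. For the upper bound, we show that a certain pattern on three bits makes every strictly positive distribution feasible, and we count the functions that avoid it.

Finally, we turn to the tests themselves. We show that the largest degree needed with $n$ latent bits is $n^{\Theta(n)}$. The bound supplied by general quantifier elimination is thus of the right form, even with only two observed bits.

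## 2 Setting up the problem

Consider the structure in which $A$ is the conjunction, and $B$ the disjunction, of $n$ latent bits:

$$A=\lambda_1\wedge\dots\wedge\lambda_n,\qquad B=\lambda_1\vee\dots\vee\lambda_n .$$

Write $q_i=\mathbb P(\lambda_i=1)$ and $p_{xy}=\mathbb P(A=x,B=y)$. As in [1], we require $0<q_i<1$. For $n=2$ this is the class $(2,2)_{\rm Id}$ of [1].

**Lemma 2.0.1.** *For $n\ge2$, a distribution is feasible for this structure if and only if*

$$p_{10}=0,\qquad p_{00},p_{11}>0,\qquad p_{00}^{1/n}+p_{11}^{1/n}\le1 .$$

*No structure with fewer than $n$ latent bits is observationally equivalent to it.*

*Proof.* We have $p_{11}=\prod q_i$ and $p_{00}=\prod(1-q_i)$, so necessity follows from the inequality of arithmetic and geometric means. For sufficiency, fix $p_{11}\in(0,1)$. Let $q_1$ run over $[p_{11}^{1/n},1)$ and set the other parameters equal to $(p_{11}/q_1)^{1/(n-1)}$. Then $p_{00}$ varies continuously from $(1-p_{11}^{1/n})^n$ towards $0$.

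Suppose that an equivalent structure has $n'$ bits. Some latent assignment gives the outcome $00$, and some other gives $11$. Flip each bit of the first independently with probability $t\le1/2$. Then $1-p_{00}\le n't$ and $p_{11}\ge t^{n'}$. The test implies $p_{11}\le(1-p_{00})^n$, so $t^{n'}\le(n't)^n$ for all small $t$. Hence $n'\ge n$. ∎

Every level of the inductive scheme therefore contains a new class. Moreover, the sets tabulated in [1] that lie in the boundary of the probability simplex all use at most two latent bits, so the classes with $n=3$ and $n=4$ are missing from that table. The question is how many classes there are altogether.

Let $\Omega$ be the set of joint outcomes of the observed variables, and let $k=|\Omega|$. Two binary variables correspond to $k=4$. Influences between observed variables can be removed by substitution, so a structure with $n$ latent bits is a function $f:\{0,1\}^n\to\Omega$.

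We identify a latent assignment with the set $X\subseteq[n]$ of bits equal to $1$. For any vector $q$ we write $q^X=\prod_{i\in X}q_i$. The probability of the outcome $a$ is

$$p_a^f(q)=\sum_{X:\,f(X)=a}\mu_q(X),\qquad \mu_q(X)=q^X\prod_{i\notin X}(1-q_i).$$

The feasible set is $\mathcal S(f)=p^f((0,1)^n)$, and its closure is $p^f([0,1]^n)$. Let $N_k(n)$ be the number of distinct sets $\mathcal S(f)$, so that $N(n)=N_4(n)$. Since $f$ may ignore some of its arguments, this count includes the classes that need fewer than $n$ bits.

The three published results that we use are stated in Appendix A.

## 3 Forcing the latent distribution

We begin with a small example. Suppose that two parameters satisfy $q_1q_2=t$, with $t$ small, and that an observed probability is largest when $q_1+2q_2$ is smallest. Then the corresponding boundary point is generated only by $q_1=\sqrt{2t}$ and $q_2=\sqrt{t/2}$. An integer multiplicity has forced an irrational coefficient.

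We shall do this for all $n$ bits at once, using many primes. It matters that no bit is left out, since losing a single bit would halve the exponent of our count.

Throughout this section, $k\ge3$ is fixed, $\Omega=\{0,\dots,k-1\}$, and $n$ is large in terms of $k$. In estimates as $t\to0^+$, the number $n$ is fixed and the implied constants may depend on $n$ and $k$.

### 3.1 The target parameters

Let $m$ be the power of two with $\sqrt n/2<m\le\sqrt n$, and let $r=\lfloor n/m\rfloor$. Partition $[n]$ into sets $W_1,\dots,W_r$ of size $m$ and a remainder $E$, possibly empty. Put

$$W=W_1\cup\dots\cup W_r,\qquad \|X\|=|X\cap W|.$$

The *blocks* are $V_1=W_1\cup E$ and $V_b=W_b$ for $b\ge2$.

Sylvester's Hadamard matrix of order $m$ has entries $\pm1$, orthogonal rows, and only ones in its first row and first column. For each $b$, index its columns by $W_b$. Each row other than the first equals $+1$ on a set $H\subset W_b$ of size $m/2$. We denote this row, extended by zero to $[n]$, by $\chi_H$, and write $\chi_H(X)=\sum_{i\in X}\chi_H(i)$.

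Let $\mathcal H_b$ be the family of these $m-1$ sets, and let $\mathcal H=\bigcup_b\mathcal H_b$. Let $i_0\in W_1$ index the first column, so that $i_0$ belongs to every member of $\mathcal H_1$. Fix one set $H_0\in\mathcal H_1$.

Choose distinct primes $\pi_H$ for $H\in\mathcal H$ and $\pi_e$ for $e\in E$, all at most $n^2$. Define positive numbers $c_1,\dots,c_n$ by

$$c^X=\prod_{H\in\mathcal H}\pi_H^{\chi_H(X)/m}\ \prod_{e\in E}\pi_e^{(\mathbf 1_X(i_0)-\mathbf 1_X(e))/2}\qquad(X\subseteq[n]).\tag{3.1.1}$$

This is consistent because the exponents are additive in $X$. Note that $c_e=\pi_e^{-1/2}<1$ for $e\in E$, and that $c^{V_b}=1$ for every block.

The following sets $T$ will be called *probes*. The values of $\nu_T=(c^T)^2$ follow from the orthogonality of the rows.

| Probe $T$ | $\nu_T$ |
|---|---|
| $H$, for $H\in\mathcal H_b$ and $b\ge2$ | $\pi_H$ |
| $H\cup E$, for $H\in\mathcal H_1$ | $\pi_H$ |
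| $H_0\cup(E\setminus\{e\})$, for $e\in E$ | $\pi_{H_0}\pi_e$ |

There are $n-r$ probes, and each $\nu_T$ is an integer at most $n^4$. Each probe lies in one block, and $\overline T$ denotes its complement in that block. We have $\|T\|=\|\overline T\|=m/2$.

The indicator vectors of the blocks and probes span $\mathbb R^n$. Indeed, differences of probes give the unit vectors on $E$, and one then obtains all the Hadamard rows on each $W_b$.

The target parameters are

$$q_i^*(t)=c_it^{1/m}\quad(i\in W),\qquad q_e^*(t)=c_e\quad(e\in E).$$

For small $t>0$ they lie in $(0,1)$, and

$$(q^*)^{V_b}=t,\qquad (q^*)^T=\sqrt{\nu_Tt},\qquad (q^*)^{\overline T}=\sqrt{t/\nu_T}.\tag{3.1.2}$$

Put $\ell=3m(k+9)$. We call an assignment $X$ *free* if both of the following hold:

1. $\|X\|\ge\ell$.
2. For every $b$, the set $X\cap W_b$ differs from $W_b$, and from $H$ and $W_b\setminus H$ for all $H\in\mathcal H_b$.

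Let $\mathcal X$ be the set of free assignments. A uniformly random $X$ violates the first condition with probability $\exp(-\Omega(n))$, because $\ell=O(\sqrt n)$. It violates the second with probability at most $2mr\,2^{-m}$. Hence

$$|\mathcal X|\ge\big(1-2^{-\sqrt n/3}\big)2^n.\tag{3.1.3}$$

**Lemma 3.1.1.** *The numbers*

$$\gamma(X)=c^X\prod_{e\in E\setminus X}(1-c_e),\qquad X\in\mathcal X,$$

*are linearly independent over $\mathbb Q$.*

*Proof.* We first treat the numbers $c^X$. The exponents in (3.1.1) are multiples of $1/m$. By Besicovitch's theorem (Theorem A.1), it suffices to show that their residues modulo $1$ determine $X\in\mathcal X$.

Suppose that $X,X'\in\mathcal X$ give the same residues. Condition 2 implies that $|\chi_H(X)|$ and $|\chi_H(X')|$ are less than $m/2$, so $\chi_H(X)=\chi_H(X')$ for all $H$. Thus $\mathbf 1_X-\mathbf 1_{X'}$ is constant on each $W_b$. The constant is zero, because neither set contains $W_b$. In particular, the two sets agree at $i_0$, and the exponent of $\pi_e$ then shows that they agree at each $e\in E$.

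Membership of $\mathcal X$ depends only on $X\cap W$, and

$$\gamma(X)=\sum_{E'\subseteq E\setminus X}(-1)^{|E'|}c^{X\cup E'}.$$

This is a triangular transformation with unit diagonal, so it preserves linear independence. ∎

### 3.2 A family of functional causal structures

For an assignment $X$, let $J(X)=\{b\in[r]:V_b\subseteq X\}$ be the set of blocks that it fills.

We attach labels to some subsets of $[r]$. For each $d\in\{11,\dots,k+8\}$ and each probe $T\subset V_b$, choose $1+\nu_T$ subsets of $[r]\setminus\{b\}$ of size $d$, never choosing the same subset twice. Label one of them with $T$ and the other $\nu_T$ with $\overline T$. The choices can be made greedily: at most $2n^5$ subsets of each size are needed, and $\binom{r-1}{d}\ge2n^5$ for large $n$. We denote the label of $J$, when it has one, by $T_J$.

For each function $g:\mathcal X\to\{1,\dots,k-1\}$, define a structure $f_g$ as follows.

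- If $J(X)=\emptyset$ and $\|X\|<3m$, then $f_g(X)=0$.
- If $|J(X)|=a+9$ with $2\le a\le k-1$, and $J(X)$ either has no label or has a label not contained in $X$, then $f_g(X)=a$.
- If $X\in\mathcal X$, then $f_g(X)=g(X)$.
- In all other cases, $f_g(X)=1$.

The cases are disjoint, since a free assignment fills no block and has $\|X\|\ge3m$. We abbreviate $p_a^{f_g}$ to $p_a^g$. The polynomial $p_0=p_0^g$ does not depend on $g$.

### 3.3 Extremal distributions

For $t>0$ and $2\le a\le k-1$, define

$$K_t=\{q\in[0,1]^n:p_0(q)\ge1-rt\},\qquad \Phi_{g,a}(t)=\max_{q\in K_t}p_a^g(q).$$

The set $K_t$ is compact, nonempty and independent of $g$. The function $\Phi_{g,a}$ depends only on the observational equivalence class of $f_g$, because

$$\Phi_{g,a}(t)=\max\{p_a:\ p\in\overline{\mathcal S(f_g)},\ p_0\ge1-rt\}.\tag{3.3.1}$$

**Lemma 3.3.1.** *Fix $g$ and $a\ge2$, and let $q(t)$ be any maximizer of $p_a^g$ on $K_t$. Then $q_i(t)/q_i^*(t)\to1$ as $t\to0^+$, for every $i\in[n]$.*

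*Proof.* Put $d=a+9$ and $z_b=q^{V_b}$. Let $\sigma_d$ be the elementary symmetric polynomial of degree $d$ in $r$ variables.

We first expand $p_a^g$ uniformly on $K_t$. For $q\in K_t$ we have

$$1-rt\le p_0\le\prod_b(1-z_b)\le\exp\Big(-\sum_bz_b\Big),$$

and so

$$\sum_bz_b\le rt+O(t^2).\tag{3.3.2}$$

If $Y\subseteq W$ has size $3m$, then no assignment containing $Y$ has outcome $0$. Hence $q^Y\le rt$. Every free assignment contains a union of $k+9$ disjoint sets of this kind, so

$$\mu_q(\mathcal X)\le2^n(rt)^{k+9}=O(t^{d+1}).$$

By (3.3.2), the probability of filling more than $d$ blocks is also $O(t^{d+1})$. Thus, for $|J|=d$, the event $J(X)=J$ has probability $z^J+O(t^{d+1})$. A label $T_J$ is disjoint from the blocks indexed by $J$, so the event that $J(X)=J$ and $T_J\subseteq X$ has probability $z^Jq^{T_J}+O(t^{d+1})$. It follows that

$$p_a^g(q)=\sigma_d(z)-C(q)+O(t^{d+1}),\qquad C(q)=\sum_{\substack{|J|=d\\ J\text{ labelled}}}z^Jq^{T_J}\ge0.\tag{3.3.3}$$

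Next we evaluate the target. Under $q^*(t)$, the event $\|X\|\ge3m$ has probability $O(t^3)$. Hence

$$p_0(q^*)=1-rt+\tbinom r2t^2+O(t^3),$$

and $q^*(t)\in K_t$ for small $t$. Put $\kappa=\sum_T\sqrt{\nu_T}$, the sum being over all probes. By (3.1.2) and (3.3.3), the maximizer $q=q(t)$ satisfies

$$\sigma_d(z)-C(q)\ge\tbinom rdt^d-2\kappa t^{d+1/2}-O(t^{d+1}).\tag{3.3.4}$$

By (3.3.2) and (3.3.4), the vector $z/t$ is bounded, and each of its limit points $\zeta$ satisfies $\sum_b\zeta_b\le r$ and $\sigma_d(\zeta)\ge\binom rd$. The equality case of Maclaurin's inequality (Theorem A.2) gives $\zeta=(1,\dots,1)$. Therefore $z_b/t\to1$ for every $b$. In particular, all coordinates of $q$ are positive for small $t$.

Maclaurin's inequality and (3.3.2) also give $\sigma_d(z)\le\binom rdt^d+O(t^{d+1})$. By (3.3.4),

$$C(q)\le(2\kappa+o(1))\,t^{d+1/2}.$$

Now put $u_T=q^T/\sqrt{\nu_Tt}$. Since $q^Tq^{\overline T}=(1+o(1))t$,

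$$C(q)=(1+o(1))\,t^d\sum_T\big(q^T+\nu_Tq^{\overline T}\big)=(1+o(1))\,t^{d+1/2}\sum_T\sqrt{\nu_T}\,\big(u_T+u_T^{-1}\big).$$

Each $u_T+u_T^{-1}$ is at least $2$, so the last two displays force $u_T\to1$ for every probe.

The vector with coordinates $\log(q_i/q_i^*)$ therefore has inner product tending to zero with the indicator of every block and every probe. These indicators span $\mathbb R^n$, so the vector tends to zero. ∎

## 4 Counting the observational equivalence classes

In this section we show that the structures $f_g$ are pairwise inequivalent. We then show that, for $k=3$ and $k=4$, the resulting lower bound has the correct exponent.

### 4.1 Inequivalence of the structures $f_g$

**Lemma 4.1.1.** *Let $a\ge2$, and let $g,g'$ be such that*

$$\varepsilon_X=\mathbf 1[g(X)=a]-\mathbf 1[g'(X)=a]$$

*is not identically zero on $\mathcal X$. Let $j$ be the least value of $\|X\|$ with $\varepsilon_X\ne0$. Then*

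$$\lim_{t\to0^+}\frac{\Phi_{g,a}(t)-\Phi_{g',a}(t)}{t^{j/m}}=\sum_{X\in\mathcal X,\ \|X\|=j}\varepsilon_X\gamma(X)\ne0 .$$

*Proof.* Denote the sum by $\Gamma$. It is nonzero by Lemma 3.1.1. Put

$$D(q)=p_a^g(q)-p_a^{g'}(q)=\sum_{X\in\mathcal X}\varepsilon_X\mu_q(X).$$

Let $q(t)$ and $q'(t)$ be maximizers for $g$ and $g'$. Both maxima are taken over $K_t$, so

$$D(q'(t))\le\Phi_{g,a}(t)-\Phi_{g',a}(t)\le D(q(t)).$$

By Lemma 3.3.1, under either maximizer an assignment $X$ has probability $(\gamma(X)+o(1))\,t^{\|X\|/m}$. Both bounds are therefore $(\Gamma+o(1))\,t^{j/m}$. ∎

**Theorem 4.1.2.** *For every $k\ge3$ and all sufficiently large $n$,*

$$N_k(n)\ge(k-1)^{(1-2^{-\sqrt n/3})2^n}.$$

*This remains true if feasible sets with the same closure are identified.*

*Proof.* If $g(X)\ne g'(X)$, then one of these two values is some $a\ge2$. By Lemma 4.1.1 and (3.3.1), the closures of $\mathcal S(f_g)$ and $\mathcal S(f_{g'})$ differ. There are $(k-1)^{|\mathcal X|}$ choices of $g$, and (3.1.3) completes the proof. ∎

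### 4.2 Sufficiency of a staircase for saturation

We call $f$ *saturating* if $\mathcal S(f)$ is the set of all strictly positive distributions on $\Omega$.

For an example with $k=4$, take three latent bits and let the outcome record the position of the first bit equal to $1$, or that there is none. The observed distribution is

$$\big(q_1,\ (1-q_1)q_2,\ (1-q_1)(1-q_2)q_3,\ (1-q_1)(1-q_2)(1-q_3)\big).$$

This defines a diffeomorphism from the open cube onto the open tetrahedron. Up to relabelling, it is the structure representing the class $(3,2,g)_{\rm Id}$ in [1].

The same rule on $k-1$ bits gives a diffeomorphism onto the open simplex for any $k$. We call this function a *staircase*, and use the same word for anything obtained from it by permuting or complementing bits and renaming outcomes.

It is convenient to think of outcomes as colours. For $k=3$, a staircase puts one colour on an edge of the square and the other two colours on the remaining vertices. For $k=4$, it puts one colour on a face of the cube, and a staircase in the other three colours on the opposite face.

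A *cell* is a subcube of $\{0,1\}^n$ of dimension $k-1$.

**Lemma 4.2.1.** *If the restriction of $f$ to some cell is a staircase, then $f$ is saturating.*

*Proof.* All outcomes occur, so every feasible distribution is strictly positive. Conversely, let $p$ be strictly positive. Set the parameters of the bits that are fixed on the cell to their fixed values, $0$ or $1$. The equation $p^f(q)=p$ then has a solution with the other $k-1$ parameters in $(0,1)$. At that solution, the Jacobian of the map from these parameters to the simplex is invertible. By the implicit function theorem, a solution persists when the fixed parameters are moved slightly into $(0,1)$. ∎

The next lemma is the source of the base $3$ in the upper bound.

**Lemma 4.2.2.** *Let $k\in\{3,4\}$. Suppose that each vertex $v$ of a cell is given a nonempty list $L(v)\subseteq\Omega$, and that*

$$\prod_v|L(v)|>(k-1)^{2^{k-1}}.$$

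*Then there is a staircase $\varphi$ on the cell with $\varphi(v)\in L(v)$ for all $v$.*

The proof is given in Appendix B. The threshold is sharp, since the lists might all omit the same colour. In Appendix C we deduce the following count.

**Theorem 4.2.3.** *Let $k\in\{3,4\}$. The number of functions $f:\{0,1\}^n\to\Omega$ that are not a staircase on any cell is at most $(k-1)^{(1+O(n^{-1/100}))2^n}$.*

### 4.3 The size of the catalogue

By Lemma 4.2.1, all functions that contain a staircase belong to one class. Combining Theorems 4.1.2 and 4.2.3, we obtain our main result.

**Theorem 4.3.1.** *For two binary observed variables and all sufficiently large $n$, the number of observational equivalence classes generated with $n$ latent bits satisfies*

$$\big(1-2^{-\sqrt n/3}\big)2^n\ \le\ \log_3N(n)\ \le\ \big(1+O(n^{-1/100})\big)2^n .$$

*The same bounds hold for $\log_2N_3(n)$, where $N_3(n)$ counts the classes confined to a given face of the tetrahedron.*

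In particular $N(n-1)/N(n)\to0$, so almost every class found at a given level of the inductive scheme is new at that level.

The number of nonsaturating structures lies between $N(n)-1$ and the bound of Theorem 4.2.3, so it too is $3^{(1+o(1))2^n}$. To leading order in the exponent, the whole reduction from $4^{2^n}$ structures to $N(n)$ classes is therefore due to the single saturating class.

## 5 Degree of the feasibility tests

We now take $k=4$. A *test of degree $\delta$* for $f$ is a Boolean combination of polynomial equalities and inequalities in $p$ that defines $\mathcal S(f)$, where the polynomials have rational coefficients and degree at most $\delta$. The tests of [1] are of this kind. We place no restriction on the number of polynomials or the size of their coefficients.

Let $\Delta(n)$ be the least $\delta$ such that every structure with $n$ latent bits has a test of degree $\delta$.

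**Theorem 5.0.1.** *There are constants $\kappa_1,\kappa_2>0$ such that $n^{\kappa_1n}\le\Delta(n)\le n^{\kappa_2n}$ for all large $n$.*

*Proof.* The set $\mathcal S(f)$ is defined using one block of $n$ existential quantifiers and polynomials of degree at most $n$. The upper bound follows from Theorem A.3.

For the lower bound we use the construction of Sec. 3, where now $\ell=39m$. Put

$$\mathcal Y=\{X\in\mathcal X:\ \|X\|=\ell,\ E\subseteq X\}.$$

This family contains every $X\supseteq E$ with $\|X\|=\ell$ that meets each $W_b$ in fewer than $m/2$ elements. Let $g'$ be identically $1$, and let $g$ equal $2$ on $\mathcal Y$ and $1$ elsewhere. Lemma 4.1.1 gives

$$\Gamma:=\sum_{X\in\mathcal Y}c^X=\lim_{t\to0^+}\frac{\Phi_{g,2}(t)-\Phi_{g',2}(t)}{t^{39}}.$$

Start from tests of degree $\Delta(n)$ for $f_g$ and $f_{g'}$. Taking closures, the maxima in (3.3.1), and this limit, we obtain a first-order definition of the singleton $\{\Gamma\}$. It has rational coefficients, degree at most $\delta=\max(\Delta(n),40)$, and a number of variables independent of $n$.

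By Theorem A.3, the singleton has a quantifier-free definition of degree at most $\delta^{\kappa_0}$, for an absolute constant $\kappa_0$. Some nonzero polynomial in that definition vanishes at $\Gamma$, since otherwise the definition would hold on an interval. Hence

$$[\mathbb Q(\Gamma):\mathbb Q]\le\delta^{\kappa_0}.\tag{5.0.1}$$

We now bound this field degree from below. Let $F$ be the field generated by $c_1,\dots,c_n$. Each $(c^X)^m$ is rational, so an embedding of $F$ in $\mathbb C$ multiplies each $c^X$ by a root of unity. The terms of $\Gamma$ are positive. Comparing real parts, we see that an embedding which fixes $\Gamma$ must fix every term. Therefore $c^X\in\mathbb Q(\Gamma)$ for all $X\in\mathcal Y$.

Let $b\ge2$ and $i,i'\in W_b$. For large $n$ there is an $X\in\mathcal Y$ with $X\cap W_b=\{i\}$, and replacing $i$ by $i'$ gives another member of $\mathcal Y$. Thus $c_i/c_{i'}\in\mathbb Q(\Gamma)$.

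Let $\Lambda$ be the lattice of integer vectors that are supported on $W_2\cup\dots\cup W_r$ and have sum zero on each $W_b$. We have shown that $\mathbb Q(\Gamma)$ contains

$$\prod_ic_i^{v_i}=\prod_H\pi_H^{\langle\chi_H,v\rangle/m}\qquad\text{for every }v\in\Lambda.$$

Since $v=\sum_H\langle\chi_H,v\rangle\chi_H/m$, these exponents are all integers exactly when $v$ belongs to the sublattice $\Lambda'$ generated by the $\chi_H$ with $H\notin\mathcal H_1$. By Theorem A.1, representatives of the cosets of $\Lambda'$ give linearly independent numbers.

In their common span, $\Lambda$ has covolume $m^{(r-1)/2}$ and $\Lambda'$ has covolume $m^{(m-1)(r-1)/2}$. Consequently

$$[\mathbb Q(\Gamma):\mathbb Q]\ge[\Lambda:\Lambda']=m^{(m-2)(r-1)/2}=n^{(1/4-o(1))n}.$$

Together with (5.0.1), this proves the lower bound. ∎

## 6 Discussion

### 6.1 Future directions

For $k\ge5$ joint outcomes, we have shown that $N_k(n)$ lies between $(k-1)^{(1-o(1))2^n}$ and $k^{2^n}$. We do not know the correct base, and counting nonsaturating structures cannot give the base $k-1$ when $k$ is large.

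To see this, recall a theorem of Ellis, Ivan and Leader [2]: for an absolute constant $\theta<1$, there are subsets of $\{0,1\}^n$ of asymptotic density at most $\theta^d$ that meet every $d$-dimensional subcube. Take $d=k-2$ and let $f$ equal $0$ on such a set. Then $p_0^f(q)=0$ forces fewer than $k-2$ parameters to lie in $(0,1)$. By dimension, the closure of $\mathcal S(f)$ cannot contain the facet $p_0=0$. This gives $k^{(1-\theta^{k-2}-o(1))2^n}$ nonsaturating structures.

We have also treated feasible sets as exactly known. The differences exhibited in Lemma 4.1.1 are very small, and we make no claim about detecting them from samples. It would be interesting to determine how many classes remain distinguishable at a given statistical resolution.

### 6.2 Related work

The closest work is that of Lee and Spekkens [1], from which we take the framework, the question of completeness, and the examples identified in Secs. 2 and 4.2. Quantifier elimination was applied to graphical models earlier by Geiger and Meek [3].

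Later classifications concern causal structures whose functions and latent cardinalities are unrestricted. Rosset, Gisin and Wolfe [4] showed that latent variables of bounded cardinality suffice in networks. Ansanelli, Wolfe and Spekkens [5] found, for a fixed ordering of the observed variables, two classes with two observed variables and fifteen with three. Those results take a union over functional dependences, and so do not count the classes considered here.

Several of our methods have precedents. Counting colourings through an extremal problem for lists was developed by Falgas-Ravry, O'Connell and Uzzell [6], whose framework includes vertex colourings of hypercubes. Lemma 4.2.2 solves the extremal problem that arises here. To obtain a self-contained count with an explicit error term, we use the random conditioning technique of Montanari [7] and of Raghavendra and Tan [8].

Fixing monomials through equality of arithmetic and geometric means is standard in geometric programming [9]. Håstad [10] used the Hadamard basis to force large weights in threshold gates. Liu and Pikhurko [11] obtained extremal values of unbounded algebraic degree in the setting of hypergraph Turán densities.

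## Appendices

### A Radicals, symmetric means and quantifier elimination

**Theorem A.1** (Besicovitch [12]). *Let $\pi_1,\dots,\pi_s$ be distinct primes and let $m\ge1$. The positive real numbers $\prod_i\pi_i^{\alpha_i/m}$, for integers $0\le\alpha_i<m$, are linearly independent over $\mathbb Q$.*

**Theorem A.2** (Maclaurin; see [13]). *If $z_1,\dots,z_r\ge0$ and $2\le d\le r$, then*

$$\sigma_d(z)\le\binom rd\Big(\frac1r\sum_bz_b\Big)^d,$$

*with equality only if all the $z_b$ are equal.*

**Theorem A.3** (Basu, Pollack and Roy [14]). *Consider a prenex formula over the reals with quantifier blocks of sizes $n_1,\dots,n_w$, whose polynomials have rational coefficients and degree at most $\delta\ge2$. It is equivalent to a quantifier-free formula whose polynomials have rational coefficients and degree at most $\delta^{O(n_1)\cdots O(n_w)}$. This degree bound does not depend on the number of polynomials.*

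### B Finding a staircase within lists

We here prove Lemma 4.2.2. Say that a colour has a *ban* at $v$ if it is absent from $L(v)$.

**Lemma B.1.** *Suppose that three colours have at most three bans in total on a square, and that no vertex bans all three. Then the square admits a staircase in these colours that respects the bans.*

*Proof.* An edge can receive two given colours, one at each end, unless one colour is banned at both ends or both colours are banned at one end.

Suppose that some colour has no ban. Of two opposite edges, one carries at most one ban. Give this edge the other two colours, and give the opposite edge the colour without bans.

Otherwise each colour has exactly one ban. Two of the colours are banned at different vertices, so they can be placed on any edge. Put the third colour on an edge that avoids its ban, and these two on the opposite edge. ∎

*Proof of Lemma 4.2.2.* For $k=3$, a vertex with $j$ bans has $|L(v)|\le3(2/3)^j$. A product greater than $2^4$ therefore allows at most three bans, and Lemma B.1 applies.

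Now let $k=4$, and call the colours $1,2,3,4$. Define the *cost* of a vertex to be $0,1,2$ or $4$ according as it has $0,1,2$ or $3$ bans. Then $|L(v)|\le4(3/4)^{\mathrm{cost}(v)}$. Since the product exceeds $3^8$, the total cost is at most $7$.

From each pair of opposite faces, choose one of cost at most $3$ and call it *light*. Call the other *heavy*. If some colour has no ban on a heavy face, put it on that face and apply Lemma B.1 to the other three colours on the opposite face.

We may therefore assume that every colour has a ban on every heavy face. Let $w$ be the vertex common to the three heavy faces. Its neighbours lie on two heavy faces each, and the remaining vertices lie on at most one. Hence each colour in $L(w)$ has at least two bans, which implies $|L(w)|\le3$.

*Case 1: $|L(w)|\le2$.* The cost of $w$, together with two bans for each colour in $L(w)$, already amounts to $6$. So the colours outside $L(w)$ have at most one ban in total away from $w$. Name the colours so that $L(w)$ is $\{1\}$ or $\{1,2\}$, and colour $4$ is banned only at $w$.

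Some edge $wu$ can receive the colours $1$ and $2$. If $L(w)=\{1\}$, this is because colour $2$ is banned at no more than one neighbour of $w$. If $L(w)=\{1,2\}$, failure would require both colours to be banned at all three neighbours, for a total cost of at least $8$.

In the two faces through $wu$, the edges opposite to $wu$ are disjoint and avoid $w$. One of these edges has no ban of colour $3$. Give it colour $3$, which completes a face. The opposite face avoids $w$ and can be given colour $4$.

*Case 2: $|L(w)|=3$, say $L(w)=\{1,2,3\}$.* There are then exactly seven bans: one of colour $4$ at $w$, and two of each other colour. No vertex has three bans. Colour $4$ is allowed throughout every light face, so it suffices to find a staircase in the colours $1,2,3$ on a heavy face.

If some heavy face carries at most three of the six bans of these colours, apply Lemma B.1. Otherwise there are at least twelve incidences between these bans and the heavy faces. All six bans then lie at neighbours of $w$, two at each. Since each colour is banned twice, the three neighbours allow the colours $1$, $2$ and $3$ respectively.

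Take the face containing $w$ and the neighbours that allow $1$ and $2$. Give these neighbours those colours, give $w$ colour $1$, and give the fourth vertex colour $3$. ∎

### C Counting functions without a staircase

We here prove Theorem 4.2.3. Let $s=2^{k-1}\le8$ be the number of vertices of a cell. We write $\operatorname{Ent}$ for Shannon entropy, with natural logarithms. For a random colouring $\varphi$ of a cell, put

$$\tau(\varphi)=\sum_v\operatorname{Ent}(\varphi(v))-\operatorname{Ent}(\varphi)\ge0.$$

This is the relative entropy of the law of $\varphi$ with respect to the product of its marginals.

**Lemma C.1.** *If $\varphi$ is never a staircase and $0<\eta\le1/8$, then*

$$\frac1s\sum_v\operatorname{Ent}(\varphi(v))\le\log(k-1)+O\Big(\eta\log\frac1\eta\Big)+\eta^{-8}\tau(\varphi)\log4,$$

*where the implied constant is absolute.*

*Proof.* Let $L(v)$ be the nonempty set of colours that $\varphi(v)$ takes with probability at least $\eta$. Then $\varphi(v)\notin L(v)$ has probability at most $3\eta$, so

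$$\operatorname{Ent}(\varphi(v))\le\log|L(v)|+O(\eta\log(1/\eta)).$$

This proves the claim if $\prod_v|L(v)|\le(k-1)^s$.

Otherwise, by Lemma 4.2.2, some staircase has probability at least $\eta^8$ under the product of the marginals. The support of $\varphi$ then has product measure at most $1-\eta^8$, so $\tau(\varphi)\ge-\log(1-\eta^8)\ge\eta^8$. The last term of the claim is then at least $\log4$, which bounds the left side. ∎

*Proof of Theorem 4.2.3.* Let $\mathcal F$ be the set of functions to be counted, and let $f$ be uniformly distributed on $\mathcal F$. Put

$$\rho=n^{-1/8},\qquad M=\lceil n^{1/9}\rceil,\qquad\eta=n^{-1/81}.$$

Let $R_1,\dots,R_M$ be independent random subsets of $\{0,1\}^n$, independent of $f$, each containing each vertex independently with probability $\rho$. Put $U_j=R_1\cup\dots\cup R_j$, with $U_0=\emptyset$, and

$$h_j=\mathbb E\,\operatorname{Ent}\big(f(v)\,\big|\,f|_{U_j}\big).$$

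The expectation is over $U_j$ and an independent uniform vertex $v$. The sequence $h_j$ is nonincreasing and lies in $[0,\log4]$. We can therefore fix $j<M$ with

$$h_j-h_{j+1}\le(\log4)/M.$$

By the chain rule and subadditivity,

$$\log|\mathcal F|=\operatorname{Ent}(f)\le2^n\big(M\rho\log4+h_j\big).\tag{C.1}$$

Given $v$ and $R_{j+1}$, choose $Q$ uniformly among the cells through $v$ with $Q\setminus\{v\}\subseteq R_{j+1}$. If there is no such cell, choose uniformly among all cells through $v$. There are at least $\lfloor n/3\rfloor$ cells through $v$ that are otherwise disjoint, so this second case has probability at most

$$\beta=(1-\rho^7)^{\lfloor n/3\rfloor}=\exp\big(-\Omega(n^{1/8})\big).$$

The symmetries of the cube that fix $v$ preserve the law of $R_{j+1}$ and act transitively on the cells through $v$. Hence $(v,Q)$ is a uniformly random incident pair, independent of $U_j$. Put

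$$h'=\mathbb E\,\operatorname{Ent}\big(f(v)\,\big|\,f|_{U_j\cup(Q\setminus\{v\})}\big).$$

Except with probability at most $\beta$, the conditioning set here is contained in $U_{j+1}$. Thus $h_{j+1}\le h'+\beta\log4$, and

$$h_j-h'\le(1/M+\beta)\log4.$$

For every fixed set $U$ and cell $Q$, the chain rule gives

$$\operatorname{Ent}\big(f|_Q\,\big|\,f|_U\big)\ge\sum_{v\in Q}\operatorname{Ent}\big(f(v)\,\big|\,f|_{U\cup(Q\setminus\{v\})}\big).$$

Let $\varphi$ have the conditional law of $f|_Q$ given $Q$, $U_j$ and the values $f|_{U_j}$. Averaging the last inequality shows that $\mathbb E\,\tau(\varphi)\le s(h_j-h')$. The colouring $\varphi$ is never a staircase, so averaging Lemma C.1 gives

$$h_j\le\log(k-1)+O\Big(\eta\log\frac1\eta+\eta^{-8}\Big(\frac1M+\beta\Big)\Big)=\log(k-1)+O\big(n^{-1/81}\log n\big).$$

Since $M\rho=O(n^{-1/72})$, inequality (C.1) yields

$$\log|\mathcal F|\le2^n\big(\log(k-1)+O(n^{-1/100})\big).\qquad∎$$
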